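\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}

\title{Nonlinear Two-way Sparse Reduced-rank Regression:\\
Near-minimax Rates for an Index Space of Fixed Rank\\ under an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ of $m$ responses depend on $r$ linear combinations of $s$ of $p$ predictors, through an unknown link of H\"older smoothness $\beta>1$. We ask how well the span of these combinations can be estimated when the law of the predictors is unknown and satisfies no linearity or smoothness condition. The rank $r$ is fixed. We assume bounded predictors, bounded fourth moments in sparse directions, an index density bounded above and below on a ball, a nondegenerate signal, and sub-Gaussian noise of level $\sigma\le1$. We also assume that $s$ is at most a small power of the sample size $n$, and that $s\log p$ and $k\log(em)$ are polynomially smaller than $n$. With $\Delta=s\log p$, we attain the squared error
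\[
\frac{\sigma^2\Delta}{n}+\Big(\frac{\sigma^2\Delta}{n^{\beta+1}}\Big)^{2/(r+2)}+\Big(\frac{\Delta}{n^{\beta+1}}\Big)^{2/r},
\]
up to a logarithmic factor in the last term. If $\sigma$ is at least a negative power of $n$, no estimator improves on this by a factor $n^{\epsilon}$, for any $\epsilon>0$. In fixed dimension and at fixed noise level, uniform root-$n$ estimation is therefore possible if and only if $r\le2\beta$, and the optimal exponent beyond that point is $(\beta+1)/(r+2)$. The estimator runs in polynomial time once a crude pilot is given. Our pilot uses exhaustive search.
\end{abstract}

\section{Introduction}

In regressions with many predictors and many responses, it is often plausible that a few responses are driven by a few combinations of a few predictors. Ma, Ma and Sun \cite{MMS} formalized this as two-way sparse reduced-rank regression and found its minimax rate up to a logarithm. They closed by asking for a nonlinear theory, in the spirit of sparse sliced inverse regression, that keeps multiple responses, sparsity and low rank.

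We study the model in which $n$ independent copies of $(x,y)\in\R^p\times\R^m$ are observed, with
\begin{equation}\label{model}
y=f(B'x)+z.
\end{equation}
The $p\times r$ matrix $B$ has orthonormal columns and at most $s$ nonzero rows. The link $f:\R^r\to\R^m$ is unknown and has at most $k$ nonzero coordinates. A linear link gives the model of \cite{MMS}. The target is the \emph{index space}, represented by its projector $BB'$.

The linear theory needs only an eigenvalue condition on the design. Inverse regression needs $\E[x\mid B'x]$ to be linear \cite{Li}, and semiparametric methods need it to be smooth enough to estimate \cite{MZ}. The question here is what can be achieved without such an assumption.

\paragraph{Main contributions}
We determine the minimax rate up to a factor $n^{\epsilon}$. The results concern fixed rank, smoothness $\beta>1$ and bounded predictors, under Conditions \ref{design} and \ref{signal} and the growth restrictions \eqref{regime}. The lower bound also needs $\sigma\ge n^{-O(1)}$.

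The rate has three regimes. When $\sigma^2s\log p/n\ge n^{-2\beta/r}$, we attain the rate of linear regression with no additional logarithm. Below that level, the error improves only like $\sigma^{4/(r+2)}$ as the noise decreases. Eventually it stops improving. Since $k$ equally informative responses correspond to $\sigma^2\asymp1/k$, this also describes how much additional responses can help.

The conclusion appears to be new even for one response and fixed $p$. For a link with Lipschitz gradient, the optimal error in norm is $n^{-1/2}$ if $r\le4$ and $n^{-3/(r+2)+o(1)}$ if $r\ge5$.

The upper bound comes from a Lasso applied to differences of nearly matched observations. The lower bound comes from a prior on the design under which the link behaves as though it had been chosen after the sample was drawn.

\paragraph{Connection to the literature}
For one response, fixed $p$ and twice differentiable links, root-$n$ estimation was obtained for $r\le3$ in \cite{HJPS}; see also \cite{Xia}. The closest earlier result is that of Dalalyan, Juditsky and Spokoiny \cite{DJS}. For deterministic designs and up to logarithms, they reach $n^{-1/2}$ when $r\le4$ and $n^{-2/r}$ when $r>4$. We show that for random designs the restriction $r\le4$ cannot be removed, although $n^{-2/r}$ can be improved. Root-$n$ rates at higher rank are available with smoother nuisance functions \cite{MZ} or a known design density \cite{Yuan}. Minimax rates for sparse inverse regression \cite{Lin,Tan} rely on the linearity condition.

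Several ingredients have earlier sources. Differencing matched pairs goes back at least to \cite{AP}, and its advantage under random design is quantified for variance estimation in \cite{Shen}. Priors that couple two nuisance functions on small cells are used in \cite{Robins}. Two further ideas appear in 2026 preprints on residual variance estimation: correcting close pairs by a coarser polynomial fit (Dobriban, Mukherjee, Robins and Wang), and using a rough design density to cancel the information in small clusters (Aronow and Lopatto). These two preprints are credited from memory, and no result from them is used.

\paragraph{Organization}
Section \ref{method} describes the estimator and Section \ref{theory} states the bounds. Section \ref{discussion} discusses their limits, and Section \ref{proofs} contains the proofs. We report no numerical experiments.

\paragraph{Notation}
A prime denotes transposition and $|\cdot|$ the Euclidean norm. For matrices, $\|\cdot\|$ and $\fn{\cdot}$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $\cO_s$ be the set of $p\times r$ orthonormal matrices with at most $s$ nonzero rows, and let $Q$ be the unit ball of $\R^r$. Put
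\[
u=B'x,\quad \underline\beta=\lceil\beta\rceil-1,\quad \alpha=(\beta-1)\wedge1,\quad
s_*=\lceil s\log n\rceil,\quad \Delta=s\log p,\quad \Delta_-=s\log(ep/s).
\]
The class $\cF$ consists of the maps $f:\R^r\to\R^m$ with at most $k$ nonzero coordinates and H\"older norm at most $K$. That is, the derivatives of orders $0,\dots,\underline\beta$ have operator norm at most $K$, and the last is $(\beta-\underline\beta)$-H\"older with constant $K$. The Jacobian $\nabla f$ is $m\times r$. The letters $C,c$ denote positive constants that do not depend on $n,p,m,s,k,\sigma$.

\section{Methodology}\label{method}

\subsection{Main Algorithm}

Let $V$ be an approximation to $B$, and take two observations with nearly equal values of $V'x$. Their responses differ by about $\nabla f\,(B-V)'(x_+-x_-)$ plus noise, which is a linear regression for the error $B-V$.

The match is not exact, so the link leaves a bias. We reduce it with a polynomial fitted on a surrounding cell of side $h$. For pairs matched within distance $th$, the bias is then of order $th^\beta$, and about $nt^r$ pairs are available. The rate comes from balancing these two quantities at $h\asymp n^{-1/r}$.

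\begin{algo}\label{alg}
The input includes a pilot $B_{(0)}\in\cO_s$ and a pilot Jacobian $J:Q\to\R^{m\times r}$, both computed from the first half of the sample. For $l=0,\dots,L-1$:
\begin{enumerate}
\item With $V=B_{(l)}$ and observations not used before, form the triples $(R_j,D_j,J_j)$ and the number $M$ of Section \ref{contrasts}.
\item Let $B_{(l+1)}$ minimize
\[
\frac1M\sum_j|R_j-J_jU'D_j|^2+\lambda\|U\|_1
\quad\text{over }U\in\R^{p\times r}\text{ with }B_{(0)}'U=I_r.
\]
\end{enumerate}
The output $\widehat\Pi$ is the projector onto the column space of $B_{(L)}$.
\end{algo}

\subsection{Two-scale Contrasts}\label{contrasts}

Partition $\R^r$ into \emph{cells}, which are cubes of side $h$, and retain those inside the ball of radius $1-1/\log n$. Subdivide each cell in two ways: into \emph{fine cubes} of side $th$, and into $N_0^r$ equal \emph{boxes}. The constant $N_0=N_0(r,\beta)$ is chosen so that a polynomial of degree $\underline\beta$ varies on each box by at most half its supremum norm on the cell. This is possible by equivalence of norms on polynomials.

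Place each observation at $v=V'x$. With $n_1=n/(8L)$, draw $G=\lfloor n_1h^r\rfloor$ batches. Each batch has two groups, with independent Poisson$(h^{-r})$ sizes. The data run out with exponentially small probability, in which case the output is arbitrary. Set $M=Gh^{-r}t^r\asymp nt^r$.

A \emph{unit} $j$ is a batch together with a retained cell. It is \emph{active} if the first group has a point in every box of the cell, and the second group has exactly two points in the cell, which share a fine cube.

For an active unit, call the two points $v_+$ and $v_-$, and take the earliest first-group point from each box. Write the least squares polynomial of degree $\underline\beta$ fitted to these first-group observations as $\sum_i\omega_i(v)y_i$. Define
\[
R_j=y_+-y_--\sum_i\{\omega_i(v_+)-\omega_i(v_-)\}y_i,
\]
and define $D_j$ by the same formula with $x$ in place of $y$. Let $J_j$ be the value of $J$ at the center of the cell. Inactive units have $R_j=0$ and $D_j=0$.

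By the choice of $N_0$, the functions $\omega_i$ are bounded by $C$ on the cell and have gradients bounded by $C/h$. Hence the first-group weights in $R_j$ are at most $Ct$. The contrast annihilates polynomials in $v$ of degree $\underline\beta\ge1$, so $V'D_j=0$. Distinct units are independent, because the group sizes are Poisson.

\subsection{Initialization and Tuning}\label{tuning}

Put $\tau=n^{-\nu/(8r)}$, with $\nu$ as in \eqref{regime} below. Take a smallest $\tau$-net of $\cO_s$ in Frobenius norm, and a smallest $\tau$-net of $\cF$ in the supremum norm on $\{|u|\le1/\tau\}$. Let $(B_{(0)},\widehat g)$ minimize $\sum_i|y_i-g(V'x_i)|^2$ over $V$ and $g$ in these nets, and put $J=\nabla\widehat g$.

All we use about this pilot is that, after a rotation of the index coordinates,
\begin{equation}\label{pilot}
\fn{B_{(0)}-B}+\sup_Q\|J-\nabla f\|\le n^{-a}.
\end{equation}
Lemma \ref{lem:pilot} supplies an exponent $a=a(r,\beta,\nu)>0$, which we take to be at most $(\nu\wedge r^{-1})/4$. Define
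\begin{equation}\label{rate}
\varepsilon_n^2=\frac{\sigma^2\Delta}{n}+\Big(\frac{\sigma^2\Delta}{n^{\beta+1}}\Big)^{2/(r+2)}+\Big(\frac{\Delta\log^3n}{n^{\beta+1}}\Big)^{2/r},
\end{equation}
\[
c_0=a\alpha/4,\qquad L=\lceil(\beta+1)/(rc_0)\rceil,\qquad \gamma_l=\varepsilon_n+n^{-a-lc_0}.
\]
The number $\gamma_l$ is the intended accuracy of $B_{(l)}$. Let $1/t_0$ be a large constant integer, and put
\[
h_*=n_1^{-1/r},\qquad
t_*=t_0\wedge\max\big\{(\sigma^2\Delta n^{2\beta/r-1})^{1/(r+2)},\ (\Delta\log^3n/n)^{1/r}\big\}.
\]
With a large constant $C_1$, round $l$ uses
\[
w=t_*h_*\vee\sqrt s\,\gamma_l\log n,\qquad h=h_*\vee(w/t_0),\qquad
t=1/\lfloor h/w\rfloor,\qquad \lambda=C_1\gamma_{l+1}/\sqrt s.
\]

\section{Theoretical Properties}\label{theory}

\subsection{Minimax Upper Bounds}

Fix $r\ge1$, $\beta>1$, $K\ge1$, $\kappa>0$ and $\nu\in(0,1)$. The other parameters may vary with $n$, subject to
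\begin{equation}\label{regime}
r<s\le p\wedge n^{c_0},\qquad 1\le k\le m,\qquad s\log p+k\log(em)\le n^{1-\nu},\qquad 0\le\sigma\le1.
\end{equation}

\begin{condition}[Design]\label{design}
On $Q$, the index $u$ has a density between $1/K$ and $K$. Moreover $\|x\|_\infty\le K$, and $\E(\theta'x)^4\le K$ for all unit vectors $\theta$ with at most $s_*$ nonzero entries.
\end{condition}

\begin{condition}[Signal]\label{signal}
(a) For every $\Theta\in\R^{p\times r}$ with at most $s_*$ nonzero rows,
\[
\E\big[\,|\nabla f(u)\Theta'(x-\E[x\mid u])|^2;\ u\in Q\big]\ge\kappa\fn{(I-BB')\Theta}^2.
\]
(b) For all $V\in\cO_s$ and $g\in\cF$, \ $\E|f(B'x)-g(V'x)|^2\ge\kappa\fn{VV'-BB'}^2$.
\end{condition}

Part (a) is a sparse eigenvalue condition on the efficient information. Part (b) is global identifiability, and the upper bound uses it only for the pilot. For example, let $p$ be fixed and let $x$ be supported on the ball of radius two, with a density bounded above and below. Then Conditions \ref{design} and \ref{signal}(a) hold for suitable $K,\kappa$ whenever $\int_Q\nabla f'\nabla f$ is nonsingular.

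Let $\cP$ be the set of models \eqref{model} with $B\in\cO_s$ and $f\in\cF$ that satisfy both conditions and
\[
\E[\exp(\theta'z)\mid x]\le\exp(\sigma^2|\theta|^2/2)\qquad\text{for all }\theta\in\R^m.
\]
The noise may be non-Gaussian, heteroscedastic and correlated across responses.

\begin{theorem}\label{upper}
For each $\eta\in(0,1)$ there are constants $t_0,C_1,C,n_0$, depending only on $\eta,r,\beta,K,\kappa,\nu$, with the following property. If $n\ge n_0$ and \eqref{regime} holds, then for every model in $\cP$ the output of Algorithm \ref{alg} satisfies
\[
\fn{\widehat\Pi-BB'}^2\le C\varepsilon_n^2
\]
with probability at least $1-\eta$. The pilot may be replaced by any other, independent of the second half of the sample, that satisfies \eqref{pilot} with probability at least $1-\eta/4$.
\end{theorem}

Given the pilot, the algorithm solves a bounded number of convex quadratic programs of polynomial size.

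\subsection{Minimax Lower Bounds}

\begin{theorem}\label{lower}
There are $K_0(r,\beta)$ and $\kappa_0(r,\beta,K)>0$ such that the following holds when $K\ge K_0$ and $\kappa\le\kappa_0$. Assume \eqref{regime} and $\sigma\ge n^{-1/\nu}$. For every $\epsilon>0$ and all sufficiently large $n$,
\[
\inf_{\widehat\Pi}\sup_{\cP}\Prob\bigg(\fn{\widehat\Pi-BB'}^2\ge
c\,\frac{\sigma^2\Delta_-}{n}+n^{-\epsilon}\Big\{\Big(\frac{\sigma^2\Delta}{n^{\beta+1}}\Big)^{2/(r+2)}+\Big(\frac{\Delta}{n^{\beta+1}}\Big)^{2/r}\Big\}\bigg)\ge\frac15.
\]
This remains true if $z\sim N(0,\sigma^2I_m)$ is independent of $x$. When $p=r+1$, it remains true if, in addition, the density of $x$ is within a factor four of the uniform density on a fixed box.
\end{theorem}

\begin{remark}
The two theorems match up to $n^\epsilon$ wherever both apply. The leading term is as follows.
\[
\begin{array}{l|l}
\text{noise level}&\text{squared error}\\\hline
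\sigma^2\ge n^{1-2\beta/r}/\Delta&\sigma^2\Delta/n\\
(\Delta/n^{\beta+1})^{2/r}\le\sigma^2\le n^{1-2\beta/r}/\Delta&(\sigma^2\Delta/n^{\beta+1})^{2/(r+2)}\\
\sigma^2\le(\Delta/n^{\beta+1})^{2/r}&(\Delta/n^{\beta+1})^{2/r}
\end{array}
\]
In the first row they match up to a constant if $p$ is bounded or $s\le p^{0.99}$. Since $r$ is fixed, the same rates hold for every squared Schatten norm.
\end{remark}

\begin{remark}
For fixed $p,m$ and $\sigma>0$, uniform root-$n$ estimation over $\cP$ is possible exactly when $r\le2\beta$. For $r>2\beta$, the optimal error in norm is $n^{-(\beta+1)/(r+2)+o(1)}$.
\end{remark}

\section{Conclusion and Discussion}\label{discussion}

Under our conditions, an unknown link and an unknown design cost nothing in rate until the error reaches $n^{-\beta/r}$. This is the accuracy with which the link can be interpolated between typical neighbors. Greater accuracy relies on unusually close pairs, and Theorem \ref{lower} shows that no other feature of the sample improves the exponent.

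Several questions remain. We do not determine the subpolynomial factor in the last two regimes. The estimator uses $r,\beta,s,k,\sigma$ and the constants of the class, and its pilot is not computationally efficient. The restriction $s\le n^{c_0}$ is used in both proofs, and $c_0$ is small. Finally, for $p>r+1$ our least favorable designs have a conditional covariance that is nondegenerate only on average. The dependence on $\Delta$ may be milder over smaller classes, such as sub-Gaussian designs.

\section{Proofs}\label{proofs}

Throughout, $n$ is sufficiently large, and $o(1)$ terms are uniform under \eqref{regime}.

\subsection{Proof of Theorem \ref{upper}}

\paragraph{Analysis of the pilot.}

\begin{lemma}\label{lem:interp}
For $f,g\in\cF$, \ $\sup_Q\|\nabla f-\nabla g\|\le C\|f-g\|_{L^2(Q)}^{\alpha/(r+2)}$.
\end{lemma}

\begin{proof}
Let $A=\sup_Q|f-g|$. Since $f-g$ is bounded and Lipschitz, $A^{r+2}\le C\|f-g\|_{L^2(Q)}^2$. On $(1-\rho)Q$, a finite difference with step $\rho$ gives $\|\nabla f-\nabla g\|\le2A/\rho+C\rho^\alpha$. H\"older continuity extends this bound to $Q$. Take $\rho=\sqrt A\wedge\frac12$.
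\end{proof}

\begin{lemma}\label{lem:pilot}
For some $a(r,\beta,\nu)>0$, the pilot satisfies \eqref{pilot} with probability $1-o(1)$.
\end{lemma}

\begin{proof}
A link is determined to accuracy $\tau$ on $\{|u|\le1/\tau\}$ by its active coordinates and its rounded values at $C\tau^{-2r}$ points. So the logarithm of the number of candidates is at most
\[
Cs\log(ep/\tau)+k\log(em)+Ck\tau^{-2r}\log(1/\tau)\le n^{1-\nu/2}.
\]
For each candidate, $|g(V'x)|^2-2y'g(V'x)$ has bounded sub-Gaussian norm. Its mean is $\E|g(V'x)-f(u)|^2-\E|f(u)|^2$. With probability $1-o(1)$, all the sample means are within $Cn^{-\nu/4}$ of their expectations.

Some candidate has $\E|g(V'x)-f(u)|^2\le C\tau^2$, by the Lipschitz bound and $\Prob(|V'x|>1/\tau)\le C\tau^2$. The selected candidate therefore satisfies the same bound. By Condition \ref{signal}(b), $\fn{B_{(0)}-B}\le C\tau$ after a rotation, and rotations preserve all our assumptions. It follows that $\|\widehat g-f\|_{L^2(Q)}\le C\tau$. Now apply Lemma \ref{lem:interp}.
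\end{proof}

From now on, condition on a pilot satisfying \eqref{pilot}. Put
\[
B_*=B(B_{(0)}'B)^{-1},\qquad u_*=B_*'x,\qquad f_*(v)=f(B'B_{(0)}v).
\]
Then $B_{(0)}'B_*=I_r$, $f_*(u_*)=f(u)$ and $\|B'B_{(0)}-I_r\|\le n^{-a}$. The matrix $B_*$ has the same column space and row support as $B$. We prove by induction that
\begin{equation}\label{induction}
\fn{B_{(l)}-B_*}+\|B_{(l)}-B_*\|_1/\sqrt s\le C\gamma_l.
\end{equation}
This holds for $l=0$. Assume it for $l$, and condition on $V=B_{(l)}$.

\paragraph{Analysis of the contrasts.}
We have $\gamma_l\le2n^{-a}$, $h\le n^{-3a/4}$, $t_*\le t\le t_0$ and $w\le th\le2w$. Moreover,
\begin{equation}\label{scales}
M\ge c\Delta\log^3n,\qquad \sigma^2\Delta/M\le C\varepsilon_n^2,\qquad th^\beta\le C\gamma_{l+1}.
\end{equation}
The first two bounds follow from $t\ge t_*$. For the third, if $w=t_*h_*$ then $h=h_*$ and $th^\beta\le C\varepsilon_n$. Otherwise $th^\beta\le2\sqrt s\,\gamma_lh^\alpha\log n\le n^{-c_0}\gamma_l\le\gamma_{l+1}$.

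By \eqref{induction} and the bound on $\|x\|_\infty$, almost surely
\begin{equation}\label{displace}
|V'x-u_*|\le C\sqrt s\,\gamma_l\le Cth/\log n.
\end{equation}
Hence the probability that $V'x$ falls in a retained cell, box or fine cube is comparable to its volume.

Let $\zeta_j$ be the contrast of the noise vectors in an active unit. We claim that
\begin{equation}\label{linear}
R_j=J_jB_*'D_j+b_j+\zeta_j,\qquad |b_j|\le C\gamma_{l+1}.
\end{equation}
Within distance $h$ of the cell, $\|\nabla f_*-J_j\|\le n^{-a\alpha/2}$. So every observation in the unit satisfies
\[
|f_*(u_*)-f_*(V'x)-J_j(B_*-V)'x|\le Cn^{-a\alpha/2}\sqrt s\,\gamma_l\le\gamma_{l+1}.
\]
To bound the contrast of $f_*(V'x)$, subtract the Taylor polynomial at the center of the cell. The remainder is $O(h^\beta)$ and its derivative is $O(h^{\beta-1})$. The pair and the first-group points thus each contribute $O(th^\beta)$. Since $V'D_j=0$, this proves \eqref{linear}.

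\begin{lemma}\label{lem:re}
Let $\cE(\Theta)=M^{-1}\sum_j|J_j\Theta'D_j|^2$. If $t_0$ is small enough, then with probability $1-o(1)$ at most $CM$ units are active and
\[
\cE(\Theta)+\fn{B'\Theta}^2\ge c\fn{\Theta}^2-C\|\Theta\|_1^2/s_*\qquad\text{for all }\Theta\in\R^{p\times r}.
\]
\end{lemma}

\begin{proof}
Fix $\Theta$ with at most $s_*$ nonzero entries and $\fn\Theta=1$. Write $D_j=D_j^{(1)}+D_j^{(2)}$ for the contributions of the two groups.

In one batch, the sum of $|\Theta'x|^q$ over either group has mean $h^{-r}\E|\Theta'x|^q$. Given its value, a point of either group is used with probability at most $Ct^r$. Indeed, a second-group point needs a partner in its fine cube, and a first-group point needs a pair in its cell. Taking $q=0,2,4$, the expected number of active units is at most $CM$, and
\begin{equation}\label{moments}
\sum_j\E|\Theta'D_j^{(1)}|^2\le Ct^2M,\qquad \sum_j\E|\Theta'D_j|^4\le CM.
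\end{equation}
The first assertion follows from Chernoff's bound.

If $V'x$ lies in a retained cell, let $\phi(x)$ be $J\Theta'x$, with $J$ evaluated at the center of that cell. Let $\mu(v)$ be the mean of $\phi(x)$ given that $V'x$ lies in the fine cube containing $v$. Set both functions to zero outside the retained cells.

All boxes of a cell are occupied with probability at least $c$, and the expected number of second-group points in it is at most $C$. Summing the Poisson probabilities over retained fine cubes $F$ gives
\begin{align*}
\sum_j\E|J_j\Theta'D_j^{(2)}|^2
&\ge cGh^{-2r}\sum_F\Prob(V'x\in F)\,\E\big[|\phi(x)-\mu(V'x)|^2;V'x\in F\big]\\
&\ge cM\,\E|\phi(x)-\mu(V'x)|^2.
\end{align*}

Consider the event $\{u\in Q\}$. By \eqref{displace}, outside a subset of probability $O(1/\log n)$, the points $u_*$ and $V'x$ share a retained fine cube. In that case $|\phi(x)-\nabla f(u)\Theta'x|\le o(1)|\Theta'x|$. Also $\E|\mu(u_*)|^4\le C\E|\mu(V'x)|^4\le C$. The Cauchy--Schwarz inequality gives
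\[
\E|\phi(x)-\mu(V'x)|^2\ge\E\big[|\nabla f(u)\Theta'x-\mu(u_*)|^2;u\in Q\big]-o(1)
\ge\kappa\fn{(I-BB')\Theta}^2-o(1).
\]
The last step uses Condition \ref{signal}(a) and the fact that $\mu(u_*)$ is a function of $u$. With \eqref{moments} and $t_0$ small, we obtain $\E\cE(\Theta)+\fn{B'\Theta}^2\ge c$.

For independent nonnegative variables $X_j$, the inequality $e^{-x}\le1-x+x^2/2$ yields
\[
\Prob\Big(\sum_j(\E X_j-X_j)\ge y\Big)\le\exp\Big(-y^2\Big/2\sum_j\E X_j^2\Big).
\]
By \eqref{moments}, $\cE(\Theta)+\fn{B'\Theta}^2\ge c/2$ except with probability $\exp(-M/C)$. The unit matrices with at most $s_*$ nonzero entries have a $1/n$-net, taken support by support, of log-cardinality at most $Cs_*\log(pn)=o(M)$. When at most $CM$ units are active, $\cE(\Theta)+\fn{B'\Theta}^2\le C\|\Theta\|_1^2$ for every $\Theta$. So with probability $1-o(1)$ the quadratic form
\[
\Psi(\Theta)=\cE(\Theta)+\fn{B'\Theta}^2-(c/4)\fn\Theta^2
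\]
is nonnegative on all matrices with at most $s_*$ nonzero entries.

We finish by Maurey's sampling argument, as in \cite{Oliveira}. Given any $\Theta$, pick an entry with probability proportional to its absolute value. Form the matrix with $\pm\|\Theta\|_1$ in that position, matching the sign, and zeros elsewhere. The average $\widetilde\Theta$ of $s_*$ independent copies satisfies
\[
0\le\E\Psi(\widetilde\Theta)\le(1-1/s_*)\Psi(\Theta)+C\|\Theta\|_1^2/s_*.\qedhere
\]
\end{proof}

\paragraph{Completion of the proof.}
Given the predictors, and on the event of Lemma \ref{lem:re}, each entry of $Z=M^{-1}\sum_jD_j\zeta_j'J_j$ is sub-Gaussian with variance proxy $C\sigma^2/M$. By \eqref{scales}, if $C_1$ is large then $\|Z\|_\infty\le\lambda/4$ except with probability $\eta/(2L)$.

Put $\Theta=B_{(l+1)}-B_*$ and $\gamma=\gamma_{l+1}$. Comparing the objective at $B_{(l+1)}$ and at $B_*$, and using \eqref{linear}, gives
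\[
\cE(\Theta)\le C\gamma\sqrt{\cE(\Theta)}+\tfrac\lambda2\|\Theta\|_1+\lambda\big(2\sqrt{rs}\,\fn\Theta-\|\Theta\|_1\big).
\]
Therefore
\[
\cE(\Theta)+\gamma\|\Theta\|_1/\sqrt s\le C\gamma^2+C\gamma\fn\Theta.
\]
If $\fn\Theta\le\gamma$, this proves \eqref{induction} for $l+1$. Otherwise $\|\Theta\|_1\le C\sqrt s\,\fn\Theta$. Since $B_{(0)}'\Theta=0$, we also have $\fn{B'\Theta}\le n^{-a}\fn\Theta$. Lemma \ref{lem:re} then gives $\cE(\Theta)\ge c\fn\Theta^2$, and \eqref{induction} follows again.

There are boundedly many rounds, and $\gamma_L\le2\varepsilon_n$. Hence $\fn{\widehat\Pi-BB'}\le C\fn{B_{(L)}-B_*}\le C\varepsilon_n$. The total failure probability is at most $\eta/4+\eta/2+o(1)$. \qed

\subsection{Proof of Theorem \ref{lower}}

The tuning symbols of Section \ref{method} are not needed below, and some are reused. Only the first response will carry signal, and the noise is Gaussian, so we take $m=1$.

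\paragraph{The hypotheses.}
Let $\delta>0$. By the Varshamov--Gilbert bound and its sparse version \cite[Lemmas 4.7 and 4.10]{Massart}, there is a set $\cT\subset\R^{p-r}$ of $(s-r)$-sparse vectors of norm $\delta$, with pairwise distances at least $\delta/2$, such that $|\cT|\ge2$ and $\log|\cT|\ge c\Delta_-$.

For $\theta\in\cT$, let $B_\theta$ have first column $(e_1',\theta')'/\sqrt{1+\delta^2}$, and let its other columns be the coordinate vectors numbered $2,\dots,r$. The projectors $B_\theta B_\theta'$ are $c\delta$-separated.

Fix a smooth compactly supported $f_0$ with $f_0(v)=|v|^2$ on $[-3,3]^r$. Let $(v,b)$ be uniform on $\Omega\times[-1,1]$, where $\Omega=[-2,2]^r$. Let $P_0$ be the law of $x=(v,b\psi)$, where $\psi\in\{-1,1\}^{p-r}$ is chosen in one of two ways.
\begin{itemize}
\item \emph{Design I.} The vector $\psi$ is uniform and independent of $(v,b)$.
\item \emph{Design II.} Fix a small $\epsilon>0$ and put $h=1/\lceil n^{(1+\epsilon)/r}\rceil$. The vector $\psi=\psi(v)$ is a nonrandom function, constant on the cubes of the grid $h\mathbb Z^r$.
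\end{itemize}
In Design II we require the following two properties.
\begin{itemize}
\item[(S1)] Under $P_0$, the mean of any product of two or four distinct coordinates of $\psi$ is at most $n^{-\nu/2}$ in absolute value. So is $\E[v_iv_{i'}\psi_j\psi_{j'};|v|\le1]$ for $j\ne j'$.
\item[(S2)] $|\theta'\psi(v)|\le\delta\log n$ for all $v\in\Omega$ and $\theta\in\cT$.
\end{itemize}
To obtain them, draw the signs independently on the cubes. By Hoeffding's inequality and $\log p\le n^{1-\nu}$, (S1) holds with probability $1-o(1)$. So does (S2) for each fixed $\theta$. Hence some choice of signs satisfies both after fewer than a third of the elements of $\cT$ are discarded. Design I satisfies (S1) trivially.

Put $\widetilde v=v+b(\theta'\psi)e_1$. Then $B_\theta'x$ is $\widetilde v$ with its first coordinate divided by $\sqrt{1+\delta^2}$. So for any function $F$, the regression $y=F(\widetilde v)+z$ has index matrix $B_\theta$. The following lemma is proved in Section \ref{membership}.

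\begin{lemma}\label{lem:member}
Let $\delta\le n^{-\nu/2}$ in Design I, or $\delta\le h^\beta$ in Design II. Suppose that $x\sim P$ with $1/4\le dP/dP_0\le4$, and that $F-f_0$ has H\"older norm $o(1)$. Then the model belongs to $\cP$, provided $K\ge K_0(r,\beta)$ and $\kappa\le\kappa_0(r,\beta,K)$.
\end{lemma}

We use Fano's inequality in the following form. Let $\mathbb Q_\theta$, $\theta\in\cT$, and $\mathbb Q_*$ be probability laws. If a test identifies $\theta$ with probability at least $3/4$ under every $\mathbb Q_\theta$, then convexity and data processing give
\begin{equation}\label{fano}
\max_\theta{\rm KL}(\mathbb Q_\theta\|\mathbb Q_*)\ge{\rm KL}\big({\rm Ber}(3/4)\,\|\,{\rm Ber}(1/|\cT|)\big)\ge c\log|\cT|\ge c\Delta_-.
\end{equation}

In Design I, take $P=P_0$ and $F=f_0$, and let $\mathbb Q_*$ correspond to $\theta=0$. The divergence is at most $Cn\delta^2/\sigma^2$. Taking $\delta^2$ to be a small multiple of $\sigma^2\Delta_-/n$ gives the first term of the theorem.

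For the other two terms, put
\[
\delta_*=\Big(\frac{\sigma^2\Delta}{n^{\beta+1}}\Big)^{1/(r+2)}\vee\Big(\frac{\Delta}{n^{\beta+1}}\Big)^{1/r},
\qquad\text{so that}\qquad
\delta_*^r\Big(1\wedge\frac{\delta_*^2}{\sigma^2}\Big)\le\frac{\Delta}{n^{\beta+1}}.
\]
If $\delta_*>n^{-\beta/r}$, then $\delta_*^2\le\sigma^2\Delta/n$. Since $\Delta\le C\Delta_-\log n$, the first term then suffices. So assume $\delta_*\le n^{-\beta/r}$, and use Design II with
\begin{equation}\label{choice}
A=3\beta+8,\qquad \epsilon\le1/A,\qquad \delta=n^{-A\epsilon}\delta_*,\qquad \sqrt T=n^{-2\epsilon}h^\beta/\delta.
\end{equation}
Then $1\le T\le n^{2\beta+4}$ and $\delta\le h^\beta$. Constants may now depend on $\epsilon$, and $\widetilde O$ hides powers of $\log n$.

We first construct a random link whose coefficients can be shifted to absorb the effect of $\theta$ at almost every sample point. The shift depends on the sample. We then construct a prior on the design under which, given the predictors, the coefficients have nearly this shifted law.

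\paragraph{A shift that hides $\theta$.}
A \emph{window} is a cube $W=h(g+(-1,1)^r)$, $g\in\mathbb Z^r$, that meets $\Omega$. Its local coordinate is $\bar v=v/h-g$. Fix a smooth $\chi$ supported in $(-1,1)^r$ with $\sum_{g\in\mathbb Z^r}\chi(\cdot-g)^2=1$.

Let $I_W=\{i:v_i\in W\}$ and $d=\lceil2/\epsilon\rceil$. Let $\mathcal A$ be the event that $|I_W|\le d$ for every window. For any design $P\le4P_0$,
\begin{equation}\label{crowd}
P^n(\mathcal A^c)\le Ch^{-r}(nh^r)^{d+1}=o(1).
\end{equation}

Let $N$ be a large constant integer and put $\omega=h^{\beta-1}/\log^2n$. Write $p_\xi$ for the polynomial of degree less than $d$ with coefficient vector $\xi$. The link is
\[
F=\sum_{j=0}^NF_j,\qquad F_0=f_0,\qquad F_j(v)=h\omega^j\sum_W\chi(\bar v)\,p_{\xi_{j,W}}(\bar v)\quad(j\ge1).
\]
Level $j$ will absorb the effect of $\theta$ on level $j-1$. We restrict the array $\xi=(\xi_{j,W})$ to $\|\xi\|_\infty\le\log n$. Then $F-f_0$ has H\"older norm $O(1/\log n)$.

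Define the Taylor increments
\[
E_j(x)=\sum_{l=1}^N\frac{(b\,\theta'\psi)^l}{l!}\,\partial_1^lF_j(v).
\]
By (S2), $|E_j|\le C\omega^j\delta\log^2n$, and
\[
|F_j(\widetilde v)-F_j(v)-E_j(x)|\le C(\delta\log n/h)^{N+1}\log n.
\]
Call a function \emph{fixed} if it depends on neither $\theta$ nor $\xi$. Since $\theta'\psi$ is constant on grid cubes, $E_j$ is on each window a linear combination of boundedly many fixed functions bounded by one. The coefficients are $\widetilde O(\omega^j\delta)$.

On $\mathcal A$, define for $i\in I_W$ the approximate Lagrange polynomial
\[
L_{W,i}(\bar v)=\int_{\mathcal H}\prod_{i'\in I_W\setminus\{i\}}\langle\bar v-\bar v_{i'},\bar v_i-\bar v_{i'}\rangle\,e^{-\tau_{i'}|\bar v_i-\bar v_{i'}|^2}\,d\tau,
\qquad \mathcal H=\Big\{\tau\ge0:\prod_{i'}(1+\tau_{i'})\le T\Big\}.
\]
It equals one if $I_W=\{i\}$. It vanishes at every other sample point of $W$. Its value at $\bar v_i$ is the probability that independent exponential variables with rates $|\bar v_i-\bar v_{i'}|^2$ fall in $\mathcal H$. Thus
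\[
\varrho_i=1-\sum_{W\ni v_i}\chi(\bar v_i)^2L_{W,i}(\bar v_i)\in[0,1].
\]

Call $i$ \emph{bad} if, for some window containing $v_i$,
\[
\prod_{i'\in I_W\setminus\{i\}}\big(1+|\bar v_i-\bar v_{i'}|^{-2}\log^2n\big)>T.
\]
If $i$ is not bad, then $\varrho_i\le d\exp(-\log^2n)$. Under $P^n$ with $P\le4P_0$, and given $x_i$, the moment of order $r/2-\epsilon$ of this product is at most $(1+Ch^r\log^rn)^n\le2$. Markov's inequality gives
\begin{equation}\label{bad}
\E_{P^n}\#\{i\text{ bad}\}\le CnT^{-r/2+\epsilon}.
\end{equation}

For $1\le j\le N$, let $\mu_{j,W}$ be the coefficient vector of the polynomial
\[
\frac1{h\omega^j}\sum_{i\in I_W}\chi(\bar v_i)E_{j-1}(x_i)L_{W,i}.
\]
Put $\xi^*=\xi+\mu$, and define $F_j^*$ from $\xi^*$ as $F_j$ was defined from $\xi$. Then $F_j^*(v_i)=F_j(v_i)+(1-\varrho_i)E_{j-1}(x_i)$. Summing over the levels gives
\[
F(\widetilde v_i)=f_0(v_i)+\sum_{j=1}^NF_j^*(v_i)+\varrho_i\sum_{j=0}^{N-1}E_j(x_i)+E_N(x_i)+\text{Taylor remainders}.
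\]
Both $\omega$ and $\delta\log n/h$ are polynomially small, because $\beta>1$, while $\sigma\ge n^{-1/\nu}$. So if $N$ is large enough,
\begin{equation}\label{hidden}
\Big|F(\widetilde v_i)-f_0(v_i)-\sum_{j=1}^NF_j^*(v_i)\Big|\le\rho_i:=\frac\sigma n+\mathbf 1\{i\text{ bad}\}\,\delta\log^3n.
\end{equation}

Let $\varphi$ be the standard Gaussian density of the whole array. Then
\begin{equation}\label{tilt}
\varphi(\xi^*)=\varphi(\xi)\exp\Big(\sum_WH_W\Big),\qquad
H_W=-\sum_{j=1}^N\big(\xi_{j,W}'\mu_{j,W}+\tfrac12|\mu_{j,W}|^2\big).
\end{equation}
Given $\theta$ and $\xi$, the term $H_W$ is a symmetric function of the observations in $W$. It vanishes if there are none.

\paragraph{Producing the shift by a random design.}
Say that a function of $\ell$ observations has \emph{product norm} at most $a$ if it can be written as $\int\prod_{i=1}^\ell\phi_{i,y}(x_i)\,\pi(dy)$, where $|\phi_{i,y}|\le1$ and the signed measure $\pi$ has total variation at most $a$. This version of the projective tensor norm is subadditive and submultiplicative.

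Put $\eta_0=2^{-r-2}/N$. A \emph{perturbation} of $W$ is a function $q$ of $x$ with $|q-1|\le\eta_0$, and with $q=1$ when $v\notin W$.

\begin{lemma}\label{lem:represent}
For each window there are signed measures $S_W^{\theta,\xi}$ on its perturbations such that
\[
\int\prod_{i=1}^nq(x_i)\,S_W^{\theta,\xi}(dq)=H_W\qquad\text{whenever }|I_W|\le d.
\]
They satisfy $|S_W^{\theta,\xi}|\le\Lambda_W$, where the measure $\Lambda_W$ has mass at most $n^{-\epsilon}$ and depends on neither $\theta$ nor $\xi$.
\end{lemma}

\begin{proof}
For $Y\sim N(0,I_r)$ and $w\in\R^r$,
\[
w\,e^{-\tau|w|^2}=(2\tau)^{-1/2}\,\E\big[Y\sin(\sqrt{2\tau}\,Y'w)\big].
\]
Take $w=\bar v_i-\bar v_{i'}$ and expand the sine of the difference. Each coordinate then has product norm at most $2\tau^{-1/2}$. So each coefficient of $L_{W,i}$ has product norm at most
\[
C\int_{\mathcal H}\prod_{i'}\tau_{i'}^{-1/2}\,d\tau
\le C\sqrt T\prod_{i'}\int_0^T\frac{d\tau}{\sqrt{\tau(1+\tau)}}=\widetilde O(\sqrt T).
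\]

Fix $|I_W|=\ell\in\{1,\dots,d\}$. By the description of $E_{j-1}$, each entry of $\mu_{j,W}$ is a linear combination of boundedly many fixed functions of product norm at most one. The coefficients are $\widetilde O(\delta h^{-\beta}\sqrt T)=\widetilde O(n^{-2\epsilon})$. By \eqref{tilt}, the same holds for $H_W$. Since $H_W$ is symmetric, these fixed functions may be symmetrized.

It now suffices to represent each of them by a fixed signed measure of bounded variation, whose integral vanishes when $|I_W|\le d$ and $|I_W|\ne\ell$. We then take $\Lambda_W$ to be $\widetilde O(n^{-2\epsilon})$ times the sum of the absolute values of these measures.

By linearity, consider the symmetrization of $\prod_{i\le\ell}\phi_i(x_i)$. Let $q_t=t_0+\sum_{i\le\ell}t_i\phi_i$ on $W$, and $q_t=1$ elsewhere. Then $\prod_{i=1}^nq_t(x_i)$ is a homogeneous polynomial of degree $|I_W|$ in $t=(t_0,\dots,t_\ell)$. Its coefficient of $t_1\cdots t_\ell$ is zero unless $|I_W|=\ell$, and in that case it is $\ell!$ times the required symmetrization. By Lagrange interpolation, this coefficient of a polynomial of degree at most $d$ is a fixed finite linear combination of values on a grid. Choose the grid within $\ell_1$ distance $\eta_0$ of $(1,0,\dots,0)$, so that each $q_t$ is a perturbation.
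\end{proof}

We can now define the prior for hypothesis $\theta$. Start from the following finite positive measure. Give $\xi$ the weight $\varphi(\xi)\mathbf 1\{\|\xi\|_\infty\le\log n\}$. Separately for each window, give a list of $l\in\{0,\dots,N\}$ perturbations the weight $(\Lambda_W+S_W^{\theta,\xi})^{\otimes l}/l!$. Let $q$ be the product of all the listed perturbations. Multiply this measure by $(\int q\,dP_0)^n$ and normalize it.

The link is $F$, and the design is $dP=q\,dP_0/\int q\,dP_0$. Each point lies in at most $2^r$ windows, so $1/2\le q\le2$. By Lemma \ref{lem:member}, the prior is supported on $\cP$.

The factor $(\int q\,dP_0)^n$ cancels the normalization of $P^n$. Put $U_W=\int\prod_iq(x_i)\Lambda_W(dq)$. On $\mathcal A$, the joint density of $(\xi,x_1,\dots,x_n)$ with respect to $d\xi\,dP_0^n$ is then proportional to
\[
\varphi(\xi)\mathbf 1\{\|\xi\|_\infty\le\log n\}\prod_W\sum_{l=0}^N\frac{(U_W+H_W)^l}{l!}.
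\]
Here $0\le U_W+H_W\le Cn^{-\epsilon}$, and there are $O(n^{1+\epsilon})$ windows. If $N>1/\epsilon$, then \eqref{tilt} shows that this density equals, uniformly,
\begin{equation}\label{joint}
(1+o(1))\exp\Big(\sum_WU_W\Big)\,\varphi(\xi^*)\,\mathbf 1\{\|\xi\|_\infty\le\log n\}.
\end{equation}

The shift at level $j$ depends on $\xi$ only through level $j-1$. So for given predictors, $\xi\mapsto\xi^*$ is a bijection that preserves volume. If $\|\xi^*\|_\infty\le\log n-1$, induction on the level gives $\|\mu\|_\infty\le1$ and $\|\xi\|_\infty\le\log n$. This set of $\xi^*$ has Gaussian measure $1-o(1)$. Let $\Gamma$ be the Gaussian law conditioned on it.

Let $\mathbb X$ be the law proportional to $\mathbf 1_{\mathcal A}\exp(\sum_WU_W)\,dP_0^n$. By \eqref{crowd} and \eqref{joint}, the joint law of the predictors and $\xi^*$ is within $o(1)$ in total variation of $\mathbb X\otimes\Gamma$. \emph{This product law does not depend on $\theta$.} Also, $\mathbb X$ is at most twice the true marginal law of the predictors, which is a mixture of laws $P^n$ with $P\le4P_0$. Hence \eqref{bad} holds under $\mathbb X$.

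\paragraph{Completion of the proof.}
Under $\mathbb Q_\theta$, draw the predictors and $\xi^*$ from $\mathbb X\otimes\Gamma$, recover $\xi$, and draw $y_i\sim N(F(\widetilde v_i),\sigma^2)$. Under $\mathbb Q_*$, draw instead
\[
y_i\sim N\Big(f_0(v_i)+\sum_{j=1}^NF_j^*(v_i),\ \sigma^2+\rho_i^2\Big).
\]
If $|a|\le\rho$, then ${\rm KL}(N(a,\sigma^2)\|N(0,\sigma^2+\rho^2))\le\frac12\log(1+\rho^2/\sigma^2)$. So \eqref{hidden}, \eqref{bad} and \eqref{choice} give
\[
{\rm KL}(\mathbb Q_\theta\|\mathbb Q_*)\le\frac1n+\widetilde O\Big(nT^{-r/2+\epsilon}\big(1\wedge\delta^2/\sigma^2\big)\Big)
\le\frac1n+\widetilde O\big(\Delta\,n^{\epsilon(2r+3\beta+4-Ar)}\big)=o(\Delta_-).
\]

Suppose that, throughout $\cP$, an estimator had error below a small multiple of $\delta$ with probability at least $4/5$. It would identify $\theta$ with probability at least $4/5-o(1)$ under each $\mathbb Q_\theta$, contradicting \eqref{fano}. Since $\delta=n^{-A\epsilon}\delta_*$ and $\epsilon$ is arbitrary, the theorem follows by using whichever design gives the larger bound. When $p=r+1$, the law $P_0$ is uniform on $\Omega\times[-1,1]$ in both designs, which proves the last assertion. \qed

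\subsection{Proof of Lemma \ref{lem:member}}\label{membership}

Write $B=B_\theta$, $\vartheta=\theta'\psi$ and $f(u)=F(\widetilde v)$. Then $f\in\cF$ if $K_0$ is large. We have $\vartheta=o(1)$ in Design I and $\vartheta=o(h)$ in Design II. Each quantity in Conditions \ref{design} and \ref{signal} changes by at most a factor four between $P$ and $P_0$. For Condition \ref{signal}(a), this is because the left side is a minimum of mean squares over functions of $u$. So we work under $P_0$.

\emph{Condition \ref{design}.} Clearly $\|x\|_\infty\le2$. Since $s_*^2n^{-\nu/2}=o(1)$, property (S1) shows that $a'\psi$ has second moment $1+o(1)$ and fourth moment at most $4$, for every unit vector $a$ with at most $2s_*$ nonzero entries.

In Design I, the density of $\widetilde v$ equals $4^{-r}$ near $Q$. In Design II, for given $b$, each grid cube is translated by $b\vartheta e_1$. A point near $Q$ is covered by at most two translated cubes, and by its own cube for at least half the values of $b$. So the density is within a factor two of $4^{-r}$.

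\emph{Condition \ref{signal}(a).} Replacing $\Theta$ by $(I-BB')\Theta$ changes neither side, and leaves at most $2s_*$ nonzero rows. Normalize so that $\fn\Theta=1$, and let $\Theta_2$ consist of the last $p-r$ rows. Then $\fn{\Theta_2}=1-o(1)$.

In Design I, conditioning on $u\in Q$ does not change the law of $(b,\psi)$. In Design II, suppose that $\widetilde v$ is farther than $\delta\log n$ from all grid faces, which has probability $1-o(1)$. Then given $u\in Q$, the vector $\psi$ is known and $b$ is uniform. In both cases $x-\E[x\mid u]=b(-\vartheta e_1,\psi)$. Also $\nabla f(u)=2v'+o(1)$. By the fourth moment bound and (S1), the left side of the condition is at least
\[
\tfrac43\,\E\big[(v'\Theta_2'\psi)^2;|v|\le1\big]-o(1)\ge c.
\]

\emph{Condition \ref{signal}(b) near $B$.} Let $\rho=\fn{VV'-BB'}$. Rotate $V$ and $g$ so that $\Theta=V-B$ satisfies $\fn\Theta\le\rho$. Note that $\fn{(I-BB')\Theta}=\rho/\sqrt2$.

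We may assume $\E|g(V'x)-f(u)|^2\le\rho^2$. Then $\|g-f\|_{L^2(Q)}\le C\rho$. By Lemma \ref{lem:interp}, for $u\in Q$,
\[
g(V'x)-f(u)=(g-f)(u)+\nabla f(u)\Theta'x+O\big(\rho^{\alpha/(r+2)}|\Theta'x|+|\Theta'x|^{1+\alpha}\big).
\]
By part (a), the first two terms together have $L^2$ norm at least $c\rho$ on $\{u\in Q\}$. The remainder has $L^2$ norm at most $C\rho^{1+\alpha/(r+2)}$. This proves (b) when $\rho\le\rho_0$, for some $\rho_0(r,\beta,K)>0$.

\emph{Condition \ref{signal}(b) away from $B$.} Let $\rho>\rho_0$. Split $V$ into its first $r$ rows $V_1$ and the remaining rows $V_2$, and put $\zeta=V_2'\psi$. Then $\E|\zeta|^2\ge c\rho_0^2$ and $\E|\zeta|^4\le C$. Up to $o(1)$, the left side of (b) is
\[
\E\big(|v|^2-g(V_1'v+b\zeta)\big)^2.
\]
Here $b$ is uniform and independent of $(v,\zeta)$.

Regard this as a function of $V_1$, of $g$ and of the law of $(v,\zeta)$. Let $V_1$ range over contractions, $g$ over $K$-Lipschitz functions bounded by $K$, and the law over those with $v$ uniform on $\Omega$ and the two moment bounds above. This domain is compact, with locally uniform convergence of $g$ and weak convergence of the law, and the function is continuous. So it suffices to show that the function never vanishes.

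If it vanished, then almost surely $g(V_1'v+b\zeta)=|v|^2$ for all $b\in[-1,1]$. Taking $b=0$ gives $g(V_1'v)=|v|^2$ on $\Omega$, so $V_1$ is invertible. For interior $v$ and all small $b$, it follows that $|v+b(V_1')^{-1}\zeta|^2=|v|^2$. This forces $\zeta=0$ almost surely, a contradiction. None of the constants in this proof depends on $\epsilon$. \qed

\end{document}
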